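# A Quarter-Power Law for Small Blind Perturbations in SC Decoding of Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far a fixed number $T\ge2$ of small perturbations of the channel log-likelihood ratios (LLRs) can reduce the block error probability of successive cancellation (SC) decoding. We consider the Gaussian channel, exact SC updates, ideal error detection, and a capacity-approaching class of polar codes of length $N$. The perturbations are sign-symmetric, independent of the transmission, and of amplitude at most $(\log_2N)^{-10}$. If SC decoding fails with probability about $e^{-E}$, the best reduction factor is $E^{-(T-1)/4+o(1)}$, and Gaussian perturbations that sum to zero attain it. Two fixed perturbations of the decision LLRs achieve the much smaller factor $\exp(-E^{1-o(1)})$. No Gaussian approximation is used.

## I. Introduction

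Polar codes [1] attain the capacity of binary-input symmetric channels under SC decoding. A cheap way to strengthen this decoder is to run it again, with artificial noise added to the received LLRs, whenever a cyclic redundancy check (CRC) fails [2], [3]. This is called $y$-side perturbation.

Liu et al. [4] linearized the min-sum decoder to obtain a $u$-side model, in which the noise is added to the decision LLRs. Under the Gaussian approximation and a further approximation of conditional laws, they showed that one perturbation delays the first error with limiting probability $\frac12$. Later papers optimize the power of independent perturbations within this model [5]–[7], or bias the perturbation using earlier decoding results [6], [8]. To our knowledge, it was not known how much can be gained by designing several perturbations jointly in advance.

Let $\Pi$ be the probability that all $T$ perturbed attempts fail, given that SC decoding has failed. Our contributions are the following.

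1. For exact SC decoding of the regular codes defined in Section II-B, we prove that every small blind $y$-side perturbation (Section II-C) has $\Pi\ge E^{-(T-1)/4-o(1)}$. Zero-sum Gaussian perturbations of power $E^{-1/2}$ meet this bound. In particular, two opposite perturbations recover the whole block with probability tending to one.
2. For the same codes, two deterministic $u$-side perturbations give $\Pi\le\exp(-E/(\log_2N)^8)$. The two sides are therefore far from equivalent once the perturbations are optimized.
3. For min-sum updates, we construct positive-rate codes on which a single Gaussian $y$-side perturbation succeeds with limiting probability $1$. Thus the $u$-side limit $\frac12$ of [4] does not transfer to the $y$-side min-sum decoder in general.

Several tools are borrowed. Zero-sum noise is the antithetic-variates idea [9], and exponential tilting is classical [10]. Lemma 1 follows the layer-by-layer approach used for erasure channels in [11]; see also [12]. Lemma 3 is a reverse Littlewood–Offord bound in the spirit of Beck [13], proved by Esseen's Fourier method [14] with an auxiliary function of the kind used in [15].

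Section II fixes the model, and Section III proves the quarter-power law. Section IV gives the two further constructions, and Section V concludes.

*Notation Conventions:* We write $N=2^n$. Products of vectors are coordinatewise, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\Delta$ is the Laplacian. We write $\mathbb E[X;F]$ for the expectation of $X$ restricted to the event $F$. The parameters $\sigma,\beta,D,T$ below are fixed, and $N$ is sufficiently large. Positive constants $c,C$ and all $o(1)$ bounds depend only on the fixed parameters.

## II. Preliminaries

### A. SC Decoding of Polar Codes

We use Arıkan's generator matrix $\mathbf G_N$ and BPSK on the additive white Gaussian noise channel $W$ with noise variance $\sigma^2$ and capacity $I(W)$. Put $\nu=4/\sigma^2$. For the all-zero codeword, the received LLR vector $\mathbf Y$ has i.i.d. $\mathscr N(\nu/2,\nu)$ entries.

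Each index $i$ corresponds to a word of $n$ letters $f$ or $g$, read from the channel side. Let $k_i$ be its number of $g$'s. The decision LLR $L_i(\mathbf y)$, given zero earlier decisions, is evaluated on a complete binary tree with leaves $\mathbf y$. Each layer applies its letter:
$$f(x,x')=\ln\frac{1+e^{x+x'}}{e^x+e^{x'}},\qquad g(x,x')=x+x'.$$
Apart from ties, which have probability zero, decoding with information set $\mathscr A$ fails exactly when $L_i\le0$ for some $i\in\mathscr A$.

Direct calculation gives
$$e^{-sf(x,x')}\le e^{-sx}+e^{-sx'}\ \ (0<s\le1),\qquad |f(x,x')-x|\le e^{|x|-x'}.\tag{1}$$
Since $|\partial_xf|+|\partial_{x'}f|\le1$, we also have
$$|L_i(\mathbf y+\mathbf v)-L_i(\mathbf y)|\le2^{k_i}\|\mathbf v\|_\infty.\tag{2}$$

Let $\mathbf r_i\in\{\pm1\}^N$ be the BPSK image of row $i$ of $\mathbf G_N$, and let $\mathscr C_i$ be the group generated by the $\mathbf r_j$ with $j>i$. Then
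$$L_i(\mathbf y)=\ln\sum_{\mathbf x\in\mathscr C_i}e^{\langle\mathbf x,\mathbf y\rangle/2}-\ln\sum_{\mathbf x\in\mathbf r_i\mathscr C_i}e^{\langle\mathbf x,\mathbf y\rangle/2}.\tag{3}$$
The partial derivatives of $L_i$ are differences of cumulants of $\pm\frac12$-valued variables. Those of orders one, two and three are therefore at most $1$ in absolute value.

The Bhattacharyya parameter is $Z_i=\mathbb Ee^{-L_i/2}$, and we call $E_i=-\ln Z_i$ the *exponent* of the word. The exponent starts at $\nu/8$, doubles at each $g$, and decreases by an amount in $[0,\ln2]$ at each $f$ [1]. In particular, $E_i\le\nu2^{k_i}/8$.

### B. Regular Information Sets

Put $m=\lceil3\log_2n\rceil$ and $M=2^m\le2n^3$. An index $i$ is *$D$-regular* if:

- **(R1)** $E_i\ge2^{k_i}/D$;
- **(R2)** the number $k$ of $g$'s among its first $m$ letters satisfies $n^{4/3}\le2^k\le n^{5/3}$;
- **(R3)** one of its first $D$ letters is $f$.

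By the recursion for exponents, every prefix of the word also satisfies (R1).

**Assumption 1.** The set $\mathscr A$ is nonempty, and its indices are $D$-regular with $Z_i<2^{-N^\beta}$, where $\beta>0$. We write $E=\min_{i\in\mathscr A}E_i$.

Regularity costs arbitrarily little rate.

**Proposition 1.** For every $\delta>0$ there is a $D$ such that, for large $N$, at least $(I(W)-\delta)N$ indices are $D$-regular and have $E_i=N^{1/2+o(1)}$.

*Proof.* Choose the word uniformly at random and fix a large $A$. By polarization [1], for some fixed $m_0$ the exponent after $m_0$ letters is at least $A$ with probability at least $I(W)-\delta/2$.

Let $X=\sum_{j>m_0}2^{-s_j}$, where $s_j$ counts the $g$'s strictly between positions $m_0$ and $j$. Then $\mathbb EX\le\sum_{j\ge0}(3/4)^j=4$, so $X\le A/2$ with probability at least $1-8/A$. When both events occur, the recursion gives $E_i\ge2^{k_i-m_0}A/2$. This is (R1) for large $D$.

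Condition (R2) and the bound $|k_i-n/2|\le n^{2/3}$ hold with probability $1-o(1)$. Condition (R3) fails with probability $2^{-D}$. ∎

At most $(I(W)+o(1))N$ indices satisfy $Z_i<2^{-N^\beta}$. Hence every information set allowed in [4] becomes regular after freezing at most $2\delta N$ further indices.

### C. Blind Perturbations

A *blind perturbation* is a random $T\times N$ matrix $\mathbf V$ that is independent of the codeword and the channel noise, and whose law is unchanged when any column is negated. It is *small* if $\|\mathbf V\|_\infty\le n^{-10}$ with probability at least $\frac12$. Its entries may otherwise have any distribution and any dependence. Independent Gaussian noise of power $N^{-\alpha}$, as in [4], is an example for every $\alpha>0$.

Attempt $t$ decodes $\mathbf Y+\mathbf V_t$, where $\mathbf V_t$ is row $t$ and $\mathbf V_0=\mathbf 0$. We assume that the CRC accepts only the transmitted word. If $P_0$ is the SC error probability, the enhanced decoder then has error probability $\Pi P_0$.

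The sign symmetry justifies assuming the all-zero codeword. If the codeword is uniformly scrambled, every perturbation chosen independently of the scrambled word and the noise performs like its symmetrized version. We can always write $\mathbf V_t=\boldsymbol\xi\mathbf v_t$, where $\mathbf v$ has the law of $\mathbf V$ and $\boldsymbol\xi\in\{\pm1\}^N$ is uniform and independent.

**Algorithm 1** (zero-sum perturbation of power $\sigma_p^2$).

1. Run SC decoding, and stop if the CRC passes.
2. Draw independent standard Gaussian vectors $\mathbf n_1,\dots,\mathbf n_T$, and let $\bar{\mathbf n}$ be their average.
3. Set $\mathbf V_t=\sigma_p\sqrt{T/(T-1)}\,(\mathbf n_t-\bar{\mathbf n})$.
4. Decode each $\mathbf Y+\mathbf V_t$, and return a word that passes the CRC if there is one.

## III. Failure Probability of Blind $y$-Side Perturbations

Assumption 1 holds throughout this section. Part A describes an LLR near an error, part B reduces decoding to a sum of independent terms, and part C proves Theorem 1.

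The following picture guides the proof. An erroneous LLR is close to zero. A perturbation changes it by a linear term of size $\sigma_p\sqrt E$ and a quadratic term of size $\sigma_p^2\sqrt E$. The linear terms can be made to sum to zero, but the quadratic terms of all attempts share a common component. All attempts can therefore fail when $T-1$ linear terms fall in a window of width $1+\sigma_p^2\sqrt E$.

### A. The Tilted Law of a Decision LLR

Suppose that $F(\mathbf x\mathbf y,\mathbf x\boldsymbol\xi)=F(\mathbf y,\boldsymbol\xi)$ for all $\mathbf x\in\mathscr C_i$. Then
$$\mathbb E\big[e^{-L_i(\mathbf Y)}F(\mathbf Y,\boldsymbol\xi)\big]=\mathbb EF(\mathbf r_i\mathbf Y,\mathbf r_i\boldsymbol\xi).\tag{4}$$
Indeed, invariance lets us average the density of $\mathbf Y$ over $\mathscr C_i$. By (3), multiplication by $e^{-L_i}$ turns this into the average over $\mathbf r_i\mathscr C_i$.

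Define the *tilted law* $q$ by $dq=Z_i^{-1}e^{-L_i/2}\,d\mathbb P$. Call an invariant vector function *odd* if it changes sign when both arguments are multiplied by $\mathbf r_i$. For fixed $\mathbf v$, both $L_i(\mathbf y+\boldsymbol\xi\mathbf v)$ and $\langle\nabla L_i(\mathbf y),\boldsymbol\xi\mathbf v\rangle$ are odd. By (4), **every odd function has a symmetric distribution under $q$**.

Equation (4) also shows that, given $|L_i|$, the odds of a negative sign are $e^{-|L_i|}$. With $\zeta=1/\cosh(L_i/2)$, this gives
$$\mathbb E\big[e^{-L_i/2}\,\big|\,|L_i|\big]=\zeta,\qquad \mathbb E\big[e^{-L_i/4}\,\big|\,|L_i|\big]=\sqrt{(\zeta+\zeta^2)/2}.\tag{5}$$
These facts apply to words of every length. Put $\gamma=1/(\nu D)$, and note that (R1) forces $\gamma\le\frac18$.

**Proposition 2.** Let a prefix of a regular word have LLR $L$, exponent $a$, and $k$ letters $g$. Then:

(a) $\mathbb E_qe^{\lambda L}\le\exp(\lambda^2\nu2^k/2)$ for all real $\lambda$;

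(b) $\mathbb Ee^{-L/4}\le e^{-(1/2+\gamma)a}$;

(c) appending $f$ gives a Bhattacharyya parameter of at least $2e^{-a}(1-e^{-2\gamma a})$.

*Proof.* (a) For the empty word, $q=\mathscr N(0,\nu)$. A letter $g$ adds two independent tilted copies. By symmetry, it suffices to show that a letter $f$ makes the tilted $|L|$ stochastically smaller.

Let $\zeta,\zeta'$ belong to the inputs of $f$. The output has $\zeta_f=(\zeta^2+\zeta'^2-\zeta^2\zeta'^2)^{1/2}$, which lies between $\max(\zeta,\zeta')$ and $\zeta+\zeta'$. With $p=\mathbb P(\zeta\le z)$, we obtain
$$\mathbb E[\zeta_f;\zeta_f\le z]\le2p\,\mathbb E[\zeta;\zeta\le z],\qquad \mathbb E[\zeta_f;\zeta_f>z]\ge2p\,\mathbb E[\zeta;\zeta>z].$$
By (5), the tilted probability of $\{\zeta\le z\}$ does not increase, as required.

(b) The convex function $\ln\mathbb E_qe^{\lambda L}-2\lambda a$ vanishes at $\lambda=\frac12$. By (a) and (R1), it is at most $-2\gamma a$ at $\lambda=2\gamma\le\frac14$. It is therefore at most $-\gamma a$ at $\lambda=\frac14$, which is the claim.

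(c) We have $\zeta_f\ge\zeta+\zeta'-\sqrt{\zeta\zeta'}$ and $\zeta\le2e^{-L/2}$. Take expectations and apply (b). ∎

The next proposition shows that the first $m$ layers are quantitatively nonlinear. Part (c) is the source of the exponent $\frac14$ in the lower bound.

**Proposition 3.** Let $\Lambda:\mathbb R^M\to\mathbb R$ be the LLR of the first $m$ letters of a regular word, with exponent $a\ge n^{4/3}/D$ and tilted law $q$. Then:

(a) $q(|\Lambda|>1)\ge n^{-2}$;

(b) $\mathbb E_q|\nabla\Lambda|^2\ge8a/\nu$;

(c) some $h:\mathbb R^M\to\mathbb R$ satisfies $\mathbb E_qh^2=1$, $\mathbb E_q[h\mid\Lambda]=0$, and $\mathbb E_q[h\,\partial_j^2\Lambda]\ge1/M$ for every coordinate $j$.

*Proof.* (a) The function $\Lambda$ is $\sqrt M$-Lipschitz. With $\Phi$ the standard normal distribution function, Gaussian isoperimetry [16] gives
$$\Phi^{-1}(\mathbb P(\Lambda\le2))\ge\Phi^{-1}(\mathbb P(\Lambda\le1))+(\nu M)^{-1/2}.$$
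Here $\mathbb P(\Lambda\le1)\le e^{1/2-a}\le\frac12$, and $(\ln\Phi)'\ge c$ on $(-\infty,1]$. Hence $\mathbb P(1<\Lambda\le2)\ge cM^{-1/2}\mathbb P(\Lambda\le1)$. Tilting gives $q(|\Lambda|>1)\ge cn^{-3/2}q(|\Lambda|\le1)$, which suffices.

(b) The Gaussian logarithmic Sobolev inequality [17] states that $\mathbb E[\rho\ln\rho]\le\frac\nu2\mathbb E[|\nabla\rho|^2/\rho]$ when $\mathbb E\rho=1$. Apply it to $\rho=e^{a-\Lambda/2}$, and use $\mathbb E_q\Lambda=0$.

(c) The word starts with $k_0<D$ letters $g$, followed by $f$. The outputs of this $f$-layer are $l_j=f(x_j,x_j')$, where the inputs are i.i.d. Gaussian. Put
$$\tau_j=\tanh(x_j/2),\qquad\tau_j'=\tanh(x_j'/2),\qquad z_j=\tau_j^2+\tau_j'^2,$$
and note that $\tau_j\tau_j'=\tanh(l_j/2)$.

Apply (3) to the remaining letters. As a function of $l_j$ alone,
$$\Lambda=\text{const}+\ln(1+\eta_{j0}\tau_j\tau_j')-\ln(1+\eta_{j1}\tau_j\tau_j'),$$
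where $\eta_{j0},\eta_{j1}\in[-1,1]$ depend only on the other outputs. Differentiation gives
$$|\partial\Lambda/\partial l_j|\le e^{|l_j|}\,|\eta_{j0}-\eta_{j1}|\tag{6}$$
and
$$(\partial_x^2+\partial_{x'}^2)\ln(1+\eta\tau\tau')=\frac14\left[z-\frac{(1+\eta^2)z+4\eta\tau\tau'}{(1+\eta\tau\tau')^2}\right].$$
Consequently, $\Delta\Lambda$ equals $2^{k_0-2}\sum_j\chi_jz_j$ plus a function of $\mathbf l=(l_j)$, where
$$\chi_j=\phi_{j1}^{-2}-\phi_{j0}^{-2},\qquad \phi_{ju}=\frac{1+\eta_{ju}\tanh(l_j/2)}{\sqrt{1+\eta_{ju}^2}}\in(0,2].$$
The tilt depends only on $\mathbf l$. Given $\mathbf l$, the $z_j$ thus remain independent with their original conditional laws, and
$$\kappa^2:=\mathbb E_q\mathrm{Var}(\Delta\Lambda\mid\mathbf l)\ge c\sum_j\mathbb E_q\big[\chi_j^2\,\mathrm{Var}(z_j\mid l_j)\big].$$

Now $|\chi_j|\ge|\phi_{j0}-\phi_{j1}|/4$. The last difference is affine in $\tanh(l_j/2)$, with slope of magnitude at least $2^{-3/2}|\eta_{j0}-\eta_{j1}|$. Since $|\partial\Lambda/\partial l_j|\le1$, the tilted law of $l_j$ given the other outputs has density between $ce^{-|l_j|/2}$ and $Ce^{|l_j|/2}$ relative to its original law.

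The pair $(z_j,l_j)$ has a joint density. Therefore the measure $\mathrm{Var}(z_j\mid l_j)e^{-|l_j|/2}\,\mathbb P(dl_j)$ is nonzero and has no atoms, and it depends only on $\nu$ and $k_0$. Against this measure, the square of an affine function of $\tanh(l_j/2)$ integrates to at least $c$ times its squared slope. It follows that
$$\kappa^2\ge c\sum_j\mathbb E_q(\eta_{j0}-\eta_{j1})^2\ge c'\,\mathbb E_q|\nabla\Lambda|^2\ge1.$$
The middle step uses (6), the upper density bound, and $|l_j|\le|x_j|$. The last step uses (b).

Take $h=(\Delta\Lambda-\mathbb E_q[\Delta\Lambda\mid\mathbf l])/\kappa$. The first two properties hold, and $\mathbb E_q[h\Delta\Lambda]=\kappa$. The automorphisms of the binary tree preserve $\Lambda$, $q$ and $h$, and they act transitively on the coordinates. Each coordinate therefore contributes $\kappa/M$. ∎

### B. Reduction to Independent Blocks

Call an index $i$ *weak* if $L_i(\mathbf Y)\le n^{-6}2^{k_i}$. The first lemma will show that a decoding failure almost never involves two weak indices.

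**Lemma 1.** We have
$$\sum_{i\ne j\in\mathscr A}\mathbb P(i\text{ and }j\text{ are weak})\le e^{-E-E/n^7}.$$

*Proof.* Consider prefixes of the two words of a common length at least $m$. Let them have LLRs $L,L'$, exponents $a,a'$, and $k,k'$ letters $g$. Put
$$K=2^k+2^{k'},\qquad\rho=e^{(a+a')/2}\,\mathbb Ee^{-(L+L')/4}\le1.$$
By (1) and Proposition 2(b), (c), the next pair of letters acts as follows. The case $(f,g)$ is symmetric to $(g,f)$.

| Letters | New $K$ | Upper bound on the new $\rho$ |
|---|---|---|
| $(g,g)$ | $2K$ | $\rho^2$ |
| $(g,f)$ | $K+2^k$ | $2\rho\,e^{-\gamma2^k/D}$ |
| $(f,f)$ | $K$ | $(\rho+e^{-\gamma K/D})/(1-e^{-n})$ |

Recall that $2^k,2^{k'}\ge n^{4/3}$. A bound $\rho\le e^{-\theta K}$ with $0<\theta\le n^{-5}$ is thus preserved by the first two rows. The third row decreases $\theta$ by at most $3e^{-n}$.

We claim that $\theta=n^{-5}$ is valid at some layer. If the words first differ after layer $m$, this follows from the second row at that step.

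Otherwise, consider layer $m$, and let $L$ belong to the larger prefix index. By (3), $L'$ is invariant under both the group and the row associated with $L$. Hence (4) shows that (5) remains true after conditioning also on $L'$. The Cauchy–Schwarz inequality and Proposition 3(a) give
$$\rho^2\le(1+\mathbb E_q\zeta)/2\le1-n^{-2}/20.$$
Since $K\le2n^{5/3}$, the claim follows.

At the root we may therefore take $\theta=n^{-6}$. By Markov's inequality, both indices are weak with probability at most $\exp(-E-\frac34n^{-6}K)$, where $K\ge16E/\nu$. Summing over fewer than $N^2$ pairs completes the proof. ∎

Now fix $i\in\mathscr A$. Split $\mathbf Y$ into the length-$M$ blocks $\mathbf Y_b$ below the nodes of layer $m$, and take $\Lambda,a,q$ from Proposition 3.

A *skeleton* $S$ is a set of blocks obtained by descending from the root to layer $m$, following both children of each $g$-node and one child of each $f$-node. All skeletons have the same size $w=2^{k_i-k}$, with $k$ as in (R2). By (R1) and (R2), $w=E_iN^{o(1)}$. Put
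$$\Psi=\sum_S\exp\Big(-\frac12\sum_{b\in S}\Lambda(\mathbf Y_b)\Big),\qquad\tilde Z=\mathbb E\Psi.$$
By (1), $\Psi\ge e^{-L_i/2}$, so $\tilde Z\ge Z_i$.

Under a new law $\tilde{\mathbb P}$, choose $S$ uniformly. Then draw the blocks independently, from $q$ inside $S$ and from the original law outside $S$. The density of $\mathbf Y$ relative to its original law is $\Psi/\tilde Z$. Finally, define
$$F_i=\{L_i(\mathbf Y+\mathbf V_t)\le0\text{ for }0\le t\le T\},\qquad\Sigma_t=\sum_{b\in S}\Lambda(\mathbf Y_b+\mathbf V_{t,b}),$$
and put $\varepsilon=e^{-n^{5/4}}$.

**Lemma 2.** Let $\mathbf V_t=\boldsymbol\xi\mathbf v_t$ with $\mathbf v$ fixed and $\|\mathbf v\|_\infty\le n^{-10}$. Then
$$\tfrac12\tilde{\mathbb E}\big[e^{\Sigma_0/2};\max_{0\le t\le T}\Sigma_t\le-1\big]-\varepsilon\ \le\ \frac{\mathbb P(F_i)}{\tilde Z}\ \le\ 2\tilde{\mathbb E}\big[e^{\Sigma_0/2};\max_{0\le t\le T}\Sigma_t\le1\big]+\varepsilon.$$

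*Proof.* Consider an $f$-node visited by $S$, with $w'$ blocks of $S$ below it. Call the node good if both of the following hold:

- the sum of $\Lambda(\mathbf Y_b)$ over these blocks has magnitude at most $w'a/4$;
- the analogue of $\Psi$ at the unselected child is at most $e^{-w'a/2}$.

By Proposition 2(a), the first condition fails with $\tilde{\mathbb P}$-probability at most $2e^{-\gamma a/32}$. The quantity in the second has mean at most $(Ne^{-a})^{w'}$, so that condition fails with probability at most $Ne^{-a/2}$. All visited nodes are thus good with probability at least $1-\varepsilon$.

On this event, we claim that
$$|L_i(\mathbf Y+\mathbf V_t)-\Sigma_t|\le1\ \text{ for all }t,\qquad|2\ln\Psi+\Sigma_0|\le1.$$
Argue upward from layer $m$, noting that a perturbation changes each block LLR by at most $1$. At a $g$-node, the errors of the children add. At an $f$-node, the selected LLR has magnitude at most $w'(a/4+2)$, while the other is at least $w'(a-1)$ by (1). The two values of $\Psi$ are at least $e^{-w'a/8-1/2}$ and at most $e^{-w'a/2}$, respectively. Using (1) again, the node adds at most $2e^{-a/4}$ to either error. The total is at most $2Ne^{-a/4}\le1$, proving the claim.

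The lemma follows from $\mathbb P(F_i)=\tilde Z\,\tilde{\mathbb E}[1/\Psi;F_i]$ and the fact that $\Psi\ge1$ on $F_i$. ∎

We also need a local estimate. By Propositions 2(a) and 3(a), the variance $s^2$ of $\Lambda$ under $q$ lies in $[n^{-2},\nu n^{5/3}]$. Splitting at $|\Lambda|=n^{0.9}$ gives $\mathbb E_q|\Lambda|^3\le2n^{0.9}s^2$. For a sum $X_J$ of $J$ independent tilted copies, the Berry–Esseen error is therefore at most $Cn^{0.9}/(s\sqrt J)$. Every interval $I$ of length $H=n^{0.95}$ satisfies
$$\frac{H}{5s\sqrt J}\le\Pr(X_J\in I)\le\frac{H}{s\sqrt J},\tag{7}$$
where the lower bound requires $I\subset[-s\sqrt J,s\sqrt J]$.

Sum (7) over consecutive intervals, and use $e^H=N^{o(1)}$. Together with Lemma 2 for $\mathbf v=\mathbf 0$, this gives
$$\tilde{\mathbb E}[e^{\Sigma_0/2};\Sigma_0\le\pm1]=\frac{N^{o(1)}}{\sqrt w},\qquad\mathbb P(L_i\le0)=\frac{N^{o(1)}\tilde Z}{\sqrt w}.\tag{8}$$
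In particular,
$$e^{-E}/N\le P_0\le Ne^{-E}.\tag{9}$$

### C. The Quarter-Power Law

An arbitrary perturbation may concentrate on a few blocks, so we cannot assume a central limit theorem. The following bound needs no nondegeneracy condition.

**Lemma 3.** For every dimension $d$ there are $R,\delta,c>0$ with the following property. Let $\mathbf X$ be a finite sum of independent symmetric random vectors in $[-1,1]^d$. Let $G$ be a random variable with $\mathbb EG^2\le\delta^2$, and put $\boldsymbol\mu=\mathbb E[G\mathbf X]$. Then
$$\mathbb P(|\mathbf X-\boldsymbol\mu|\le R)\ge c\prod_{j=1}^d(1+\mathrm{Var}X_j)^{-1/2}.$$

*Proof.* Let $z=(1/(4d)-|\mathbf u|^2)_+$ and $p(\mathbf u)=z^4$. For large $R$,
$$(R^2+\Delta)p=z^2(R^2z^2+48|\mathbf u|^2-8dz)\ge0.$$
The convolution $\phi=((R^2+\Delta)p)*p$ is continuous, nonnegative, positive at the origin, and supported in $|\mathbf u|\le d^{-1/2}$. Its Fourier transform $(R^2-|\mathbf x|^2)\hat p(\mathbf x)^2$ is bounded above, and is nonpositive outside the ball of radius $R$. Therefore
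$$C\,\mathbb P(|\mathbf X-\boldsymbol\mu|\le R)\ge\int\phi(\mathbf u)\chi(\mathbf u)\cos\langle\mathbf u,\boldsymbol\mu\rangle\,d\mathbf u,$$
where $\chi$ is the characteristic function of $\mathbf X$, which is real.

Let $\mathbf K$ be the covariance matrix of $\mathbf X$, and put $Q=\mathbf u^{\mathsf T}\mathbf K\mathbf u$. For $|x|\le1$ we have $1-x^2/2\le\cos x\le1-x^2/3$. Hence $e^{-Q}\le\chi\le e^{-Q/3}$ on the support of $\phi$. By Cauchy–Schwarz, $\langle\mathbf u,\boldsymbol\mu\rangle^2\le\delta^2Q$, so
$$\chi(\mathbf u)\cos\langle\mathbf u,\boldsymbol\mu\rangle\ge e^{-Q}-2\delta^2e^{-Q/6}.$$
Diagonalizing $\mathbf K$ shows that both $\int\phi e^{-Q}$ and $\int\phi e^{-Q/6}$ are comparable to $\det(\mathbf I+\mathbf K)^{-1/2}$, with constants depending only on $d$. Choose $\delta$ small and apply Hadamard's determinant inequality. ∎

Define
$$\pi_w(x)=\min\Big\{1,\ x+\frac1{x\sqrt w}\Big\}\ge w^{-1/4},\qquad\pi_w(0)=1.$$
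Let $S'$ be $S$ without its first $n^7$ blocks. The next lemma bounds from below the probability that every attempt gets the same bit wrong.

**Lemma 4.** In the setting of Lemma 2, put $\sigma_t^2=w^{-1}\sum_{b\in S'}|\mathbf v_{t,b}|^2$. Then
$$\mathbb P(F_i)\ge N^{-o(1)}\,\mathbb P(L_i\le0)\ \tilde{\mathbb E}\prod_{t=2}^T\pi_w(\sigma_t).$$

*Proof.* Work under $\tilde{\mathbb P}$, conditionally on $S$. For $b\in S'$, write
$$\Lambda(\mathbf Y_b+\boldsymbol\xi_b\mathbf v_{t,b})-\Lambda(\mathbf Y_b)=A_{t,b}+B_{t,b},$$
where $A_{t,b}$ changes sign and $B_{t,b}$ is unchanged under $\boldsymbol\xi\mapsto-\boldsymbol\xi$. Let $A_t,B_t$ be their sums over $S'$. Put $\lambda_{t,b}=|\mathbf v_{t,b}|^2$ and $\boldsymbol\lambda_t=(\lambda_{t,b})_{b\in S'}$.

The derivative bounds give $|A_{t,b}|\le\sqrt{M\lambda_{t,b}}\le1$ and $|B_{t,b}|\le M\lambda_{t,b}\le1$. In the Taylor expansion of $B_{t,b}$, the mixed second derivatives vanish on averaging over $\boldsymbol\xi$. The remainder is at most $\|\mathbf v_{t,b}\|_1^3/6$. Proposition 3(c) therefore gives
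$$\tilde{\mathbb E}[h(\mathbf Y_b)B_{t,b}]\ge\Big(\frac1{2M}-\frac{M^2}{6n^{10}}\Big)\lambda_{t,b}\ge n^{-4}\lambda_{t,b}.\tag{10}$$
The same function $h$ is thus nonnegatively correlated with the quadratic term of every attempt.

Let $\bar\Lambda_b$ equal $\Lambda(\mathbf Y_b)$ if its magnitude is at most $n^2$, and $0$ otherwise. By Proposition 2(a), this changes some term with probability at most $\varepsilon$. Put $d_t=1+n^{-5}|\boldsymbol\lambda_t|$, and apply Lemma 3 in dimension $2T$ to
$$\mathbf X=\Big(n^{-2}\sum_{b\in S'}\bar\Lambda_b,\ \ (B_t/d_t)_{t=1}^T,\ \ (A_t/d_t)_{t=2}^T\Big),$$
$$G=-\frac\delta T\sum_{t=1}^T\sum_{b\in S'}\frac{\lambda_{t,b}}{|\boldsymbol\lambda_t|}\,h(\mathbf Y_b).$$
Terms with $\boldsymbol\lambda_t=\mathbf 0$ are omitted. The summands of $\mathbf X$ are odd functions in the sense of part A, so they are symmetric. The triangle inequality gives $\tilde{\mathbb E}G^2\le\delta^2$.

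The first coordinate of $\boldsymbol\mu$ vanishes because $\mathbb E_q[h\mid\Lambda]=0$. The $A$-coordinates vanish by the symmetry $\boldsymbol\xi\mapsto-\boldsymbol\xi$. By (10), $\tilde{\mathbb E}[GB_t]\le-(\delta/T)n^{-4}|\boldsymbol\lambda_t|$.

The first coordinate of $\mathbf X$ has standard deviation at most $\sqrt w$, and each $B$-coordinate has standard deviation at most $Mn^5$. Since $|\boldsymbol\lambda_t|\ge\sqrt w\sigma_t^2$, that of $A_t/d_t$ is at most
$$\frac{n^5\sqrt{Mw}\,\sigma_t}{1+\sqrt w\sigma_t^2}\le\frac{n^7}{\pi_w(\sigma_t)}.$$
The event $|\mathbf X-\boldsymbol\mu|\le R$ consequently has probability at least
$$N^{-o(1)}w^{-1/2}\prod_{t=2}^T\pi_w(\sigma_t).\tag{11}$$
This event is invariant under $\boldsymbol\xi\mapsto-\boldsymbol\xi$, so requiring also $A_1\le0$ loses at most half its probability. On the resulting event, $|\sum_{S'}\bar\Lambda_b|\le Rn^2$ and, for every $t\ge1$,
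$$A_t+B_t\le2Rd_t-(\delta/T)n^{-4}|\boldsymbol\lambda_t|\le2R.$$

The $n^7$ remaining blocks are independent of those in $S'$, and each perturbation changes their total by at most $n^7Mn^{-10}\le2$. Apply (7) with $J=n^7$, for which $s\sqrt J\ge n^{5/2}$. With conditional probability $N^{-o(1)}$, these blocks place $\Sigma_0$ in $[-2R-3-H,\,-2R-3]$. In that case all $\Sigma_t\le-1$ and $e^{\Sigma_0/2}\ge N^{-o(1)}$.

Average over $S$, and apply Lemma 2 and (8). The errors $\varepsilon$ are negligible because (11) exceeds $N^{-T}$. ∎

Zero-sum perturbations satisfy the matching upper bound.

**Lemma 5.** For Algorithm 1 with $0<\sigma_p\le n^{-11}$,
$$\mathbb P(F_i)\le N^{o(1)}\,\mathbb P(L_i\le0)\,\pi_w(\sigma_p)^{T-1}.$$

*Proof.* The event $\|\mathbf V\|_\infty>n\sigma_p$ is independent of $\mathbf Y$, so it contributes at most $\varepsilon\,\mathbb P(L_i\le0)$. On its complement we use Lemma 2. Write
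$$\Sigma_t=\Sigma_0+U_t+Q_t,\qquad U_t=\sum_{b\in S}\langle\nabla\Lambda(\mathbf Y_b),\mathbf V_{t,b}\rangle,\qquad\Gamma=\sum_{b\in S}|\nabla\Lambda(\mathbf Y_b)|^2.$$

Given $S$ and $\mathbf v$, the remainder $Q_t$ is a sum of $w$ independent odd functions. They have mean zero and magnitude at most $2n^8\sigma_p^2$. The terms of $\Gamma$ lie in $[0,M]$ and have mean at least $1$. By Hoeffding's inequality, outside probability $\varepsilon$ we have $\Gamma\ge w/2$ and $|Q_t|\le n^9\sigma_p^2\sqrt w$ for all $t$. The event $\Sigma_0<-n^2$ also contributes at most $\varepsilon$ to the expectation in Lemma 2.

In the remaining case, $\max_t\Sigma_t\le1$ forces
$$U_t\le x:=1+n^2+n^9\sigma_p^2\sqrt w\qquad\text{for all }t.$$
Since $\sum_tU_t=0$, it follows that $|U_t|\le Tx$ for all $t$.

Now drop the restriction on $\|\mathbf V\|_\infty$, and condition only on $S$ and $\mathbf Y$. The vector $(U_1,\dots,U_{T-1})$ is Gaussian, with covariance $\sigma_p^2\Gamma$ times a fixed nonsingular matrix. When $\Gamma\ge w/2$, it lies in the required cube with probability at most $(Cx/(\sigma_p\sqrt w))^{T-1}$. Equation (8) and the trivial bound $\mathbb P(F_i)\le\mathbb P(L_i\le0)$ complete the proof. ∎

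We can now pass from single bits to the whole block.

**Theorem 1.** Fix $T\ge2$, and consider exact SC decoding under Assumption 1.

(a) Every small blind perturbation satisfies
$$\Pi\ge E^{-(T-1)/4-o(1)}.$$

(b) For $0<\sigma_p\le n^{-11}$, Algorithm 1 satisfies
$$\Pi=N^{o(1)}\min\Big\{1,\ \sigma_p+\frac1{\sigma_p\sqrt E}\Big\}^{T-1}.$$
In particular, it attains the bound in (a) at $\sigma_p^2=E^{-1/2}$.

*Proof.* By Lemma 1 and (9), the sum over pairs of weak indices is at most $\varepsilon P_0$. Bonferroni's inequality then gives
$$P_0\le\sum_{i\in\mathscr A}\mathbb P(L_i\le0)\le2P_0,\qquad\Pi P_0\ge\sum_{i\in\mathscr A}\mathbb P(F_i)-\varepsilon P_0,$$
because each $F_i$ makes all attempts fail.

Indices with $E_i>2E$ contribute at most $Ne^{-2E}=o(P_0)$ to the first sum. All other indices have $w=EN^{o(1)}$. Apply Lemma 4 to them, conditionally on $\mathbf v$, and use $\pi_w\ge w^{-1/4}$. This proves (a), since $E\ge N^\beta\ln2$.

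For Algorithm 1, with probability $1-o(1)$ we have $\|\mathbf v\|_\infty\le n^{-10}$ and $M/2\le\sigma_t^2/\sigma_p^2\le2M$ for every $t$. The same argument gives the lower bound in (b).

For the upper bound, suppose that all attempts fail, that $\|\mathbf V\|_\infty\le n^{-10}$, and that only one index $i$ is weak. By (2), all other information-bit LLRs stay positive in every attempt, so $F_i$ occurs. Hence $\Pi P_0\le\sum_i\mathbb P(F_i)+2\varepsilon P_0$. Apply Lemma 5, noting that every index has $w\ge EN^{-o(1)}$. ∎

By Proposition 1, every rate below capacity is attained by regular codes with $E=N^{1/2+o(1)}$. For these codes, the optimal factor is $N^{-(T-1)/8+o(1)}$, and Algorithm 1 reaches it with $\sigma_p^2=N^{-1/4}$.

## IV. Examples and Discussions

Theorem 1 concerns the $y$-side and the exact rule $f$. The two constructions below show how the behavior changes when either is replaced.

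### A. Two Fixed $u$-Side Perturbations

Let $\theta=E/n^7$. The first extra attempt adds $+\theta$ to every information-bit LLR just before its hard decision, and the second adds $-\theta$. This imitates SC-flip decoding [18] without locating the unreliable bit.

**Theorem 2.** For exact SC decoding under Assumption 1, these two attempts satisfy $\Pi\le\exp(-E/n^8)$ for every transmitted message.

*Proof.* By channel symmetry, an attempt succeeds if $L_i\pm(1-2u_i)\theta>0$ for all $i\in\mathscr A$, where the $L_i$ have their all-zero law. An index that is not weak has $L_i>8E/(\nu n^6)>\theta$, so it is correct in both attempts. A single weak index with $L_i>-\theta$ is correct in at least one of them.

By Lemma 1 and Markov's inequality, both attempts fail with probability at most $e^{-E-\theta}+Ne^{-E-\theta/2}$. Divide by (9). ∎

### B. One $y$-Side Perturbation with Min-Sum Updates

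The min-sum rule used in [4] is $\frac12(|x+x'|-|x-x'|)$. It does not satisfy (3), and its second-order term need not have mean zero under the tilted law. In the following example, this term pushes erroneous LLRs toward the correct sign.

**Theorem 3.** Fix $\sigma>0$ and $0<\alpha<\beta<\frac12$. There are information sets of rate bounded away from zero, with all $Z_i<2^{-N^\beta}$, for which min-sum SC decoding with one i.i.d. $\mathscr N(0,N^{-\alpha})$ $y$-side perturbation satisfies $\Pi\le\exp(-N^{\beta-\alpha})$ for large $N$.

*Proof.* Put $\sigma_p^2=N^{-\alpha}$. Include the index $i^*$ with word $fg^kf^{n-k-1}$, where $w=2^k\in[nN^\beta,2nN^\beta)$. It has $Z_{i^*}\le Ne^{-cw}<2^{-N^\beta}$.

The first inequality in (1) also holds for min-sum. Thus, for either rule and with or without perturbation, the quantity $-\ln\mathbb Ee^{-L/2}$ starts above $\nu/16$, doubles at $g$, and loses at most $\ln2$ at $f$. Apply the argument of Proposition 1 to words beginning with a sufficiently long fixed run of $g$'s. It yields a positive fraction of all indices for which this quantity is at least $N^{1/2-o(1)}$ in every case. Include these indices too. Their total error probability in either attempt is at most $\exp(-N^{1/2-o(1)})$.

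The sign of the LLR at $i^*$ is the product of the signs of fewer than $N$ independent sums. Each sum $\Sigma$ consists of $w$ independent copies of $X=|X_+|-|X_-|$, where $X_+\sim\mathscr N(\nu,2\nu)$ and $X_-\sim\mathscr N(0,2\nu)$ are independent.

Since $\mathbb EX>0$ and $X$ takes both signs, $\mathbb Ee^{-sX}$ has a minimum $\varphi<1$ at some $s>0$. The Bahadur–Rao theorem [10] gives $\mathbb P(\Sigma<0)\sim c\varphi^w/\sqrt w$. Considering the event that exactly one sum is negative, we get $P_0\ge c\varphi^w/\sqrt w$.

Tilt by $e^{-sX}/\varphi$. The variables $|X_+|$ and $|X_-|$ remain independent, and their means are equal by the choice of $s$. Their densities on $[0,\infty)$ are
$$p_+(x)\propto e^{-x^2/(4\nu)-sx}\cosh(x/2),\qquad p_-(x)\propto e^{-x^2/(4\nu)+sx}.$$
We claim that $p_+(0)>p_-(0)$. Otherwise, strict convexity of $\ln(p_+/p_-)$ would make $\{p_+\le p_-\}$ a bounded interval $[0,x_0]$. Then $\int(x-x_0)(p_+-p_-)\,dx>0$, contradicting the equality of the means.

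The perturbation adds independent $\mathscr N(0,2\sigma_p^2)$ noises to $X_\pm$, changing $X$ into $X'$. For a standard normal $G$, we have $\int_0^\infty(\mathbb E|z+G|-z)\,dz=\frac12$. By dominated convergence, the tilted mean of $X'-X$ is therefore
$$\sigma_p^2\big(p_+(0)-p_-(0)+o(1)\big).$$
Moreover, $|X'-X|$ is at most the sum of the magnitudes of the two noises. For a small fixed $\lambda\in(0,s)$, the tilted mean of $e^{-\lambda(X'-X)}$ is thus at most $1-c\lambda\sigma_p^2+C\lambda^2\sigma_p^2\le e^{-c'\sigma_p^2}$. Writing $\Sigma'$ for the perturbed sum, we obtain
$$\mathbb P(\Sigma\le0,\ \Sigma'\le0)\le\mathbb Ee^{-(s-\lambda)\Sigma-\lambda\Sigma'}\le\varphi^we^{-c'\sigma_p^2w}.$$
Also $\mathbb P(\Sigma'\le0)\le e^{-cw}$, because $\mathbb Ee^{-sX'}\to\varphi<1$.

If both attempts err at $i^*$, some original sum and some perturbed sum are nonpositive. Distinct sums are independent, so
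$$\Pi P_0\le N\varphi^we^{-c'\sigma_p^2w}+N^2\varphi^we^{-cw}+\exp(-N^{1/2-o(1)}).$$
Divide by $P_0$, and use $\sigma_p^2w\ge nN^{\beta-\alpha}$ and $\beta<\frac12$. ∎

Theorem 3 covers all the pairs $(\alpha,\beta)$ considered in [4]. It does not contradict the $u$-side theorem proved there. It shows that the linearization connecting the two sides can omit a drift of order $\sigma_p^2w$, which exceeds the retained fluctuation of order $\sigma_p\sqrt w$.

## V. Conclusions

In this paper, we have shown that for regular polar codes under exact SC decoding, the best error reduction from a fixed number $T\ge2$ of small blind $y$-side perturbations is $E^{-(T-1)/4+o(1)}$. Zero-sum noise attains this factor, and the curvature of the $f$-operation prevents any further improvement in its exponent. The results are asymptotic, and we make no numerical claim at practical code lengths. The corresponding limits for perturbations of constant amplitude, for adaptive perturbations, and for information sets containing irregular indices are not settled here.
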